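# On the Product Knapsack Problem with Matrix Profits

Claude

*Autonomous unpublished manuscript*

**Abstract** The Product Knapsack Problem asks for a feasible set of items whose signed profits have the largest product. We let the profits be rational $r\times r$ matrices and maximize a linear function of their ordered product. This covers sums of $r$ signed products, whose terms may cancel almost completely. For upper triangular matrices we give a deterministic algorithm that respects the capacity and errs by at most $\varepsilon$ times the range of the objective on the feasible set. It is a $(1-\varepsilon)$-approximation whenever the objective is non-negative on that set. On inputs of length $L$ it takes time $(r/\varepsilon)^{O(r^2)}L^{O(1)}$, and $(r/\varepsilon)^{O(r)}L^{O(1)}$ for sums of $r$ products. The exponent of $L$ is an absolute constant. For block triangular matrices and $n$ items there is an extra factor $n^{2k}$, where $k$ counts the entries of the diagonal blocks of order at least two. Under the Exponential Time Hypothesis, an exponent proportional to $k$ is necessary for every block structure with $k$ large enough, and the exponent $O(r)$ of $1/\varepsilon$ is optimal for sums of products.

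**Keywords** Knapsack problem · Dynamic programming · Approximation scheme · Parameterized complexity · Matrix products

## 1 Introduction

The Knapsack Problem (KP) evaluates a set of items by adding their profits. D'Ambrosio, Furini, Monaci and Traversi [6] introduced the *Product Knapsack Problem* (PKP), in which profits of either sign are multiplied. They solved it by a pseudo-polynomial Dynamic Programming (DP) algorithm. The problem is weakly NP-hard [9, 15], and Pferschy, Schauer and Thielen [15] gave a fully polynomial-time approximation scheme for it.

One motivation in [6] is the selection of a committee whose members interact, and that paper closes by asking about objectives that express other interactions. A single product has only one parameter per item. Sums of products can express every set function, and the number of terms measures how complicated the interaction is. We study these objectives within a larger model, the *Matrix Product Knapsack Problem* (MPKP):

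> (MPKP) *input*: A set $N=\{1,\dots,n\}$ of items, a capacity $C\ge0$ and a rational $r\times r$ matrix $G$. Item $j$ has an integer weight $w_j\ge 0$ and two rational $r\times r$ profit matrices, $P_j(1)$ if it is selected and $P_j(0)$ if it is not.
>
> *objective*: Among the $x\in\{0,1\}^n$ with $w(x)=\sum_j w_jx_j\le C$, maximize
> $$f(x)=\operatorname{tr}\big(G^\top P(x)\big),\qquad P(x)=P_1(x_1)P_2(x_2)\cdots P_n(x_n).\tag{1}$$

We write $L$ for the encoding length of the input. All running times count bit operations.

*Block structure.* The profit matrices are given in a common block upper triangular form, with diagonal blocks of orders $r_1,\dots,r_t$. This is no restriction, since $t=1$ is allowed. We set
$$k=\sum_{i:\ r_i\ge2}r_i^2 .$$
If (1) is read as a recursion on $r$ state variables, then $k$ measures the feedback among different variables. Triangular matrices have $k=0$.

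We also fix an integer $d$ with $r\le d\le r^2$ such that the identity and all profit matrices lie in a real matrix algebra of dimension at most $d$. One can always take $d=r^2$, and $d=r$ for diagonal matrices.

*Measure of the error.* Let $f_{\max}$ and $f_{\min}$ be the extreme values of $f$ on the feasible solutions. As is customary for indefinite objectives (see, e.g., [17]), a feasible $x$ is called *$\varepsilon$-optimal* if
$$f(x)\ge f_{\max}-\varepsilon\,(f_{\max}-f_{\min}).$$
If $f_{\min}\ge0$, this implies $f(x)\ge(1-\varepsilon)f_{\max}$, whatever the signs of the data. Without that condition no relative guarantee is possible unless P = NP (Proposition 5). We assume that $1/\varepsilon\ge2$ is an integer.

*Earlier approximation schemes.* The frameworks of Woeginger [18] and of Mittal and Schulz [12] approximate each of several non-negative quantities with a small relative error. Their number enters the exponent of the input size. Moreover, such rounding does not survive cancellation. For large $M$, the two terms of
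$$\prod_{j\in N}(M+a_jx_j)-M^n$$
have a ratio arbitrarily close to one, while their difference is essentially the KP objective $M^{n-1}\sum_ja_jx_j$.

Li and Deshpande [11] optimize short sums of products arising from expected utilities. Their error is additive, and the number of terms again enters the exponent. Schemes are also known for half-products [3], for quadratic problems of fixed completely positive rank [8], and for non-negative polynomials in a fixed number of integer variables [7]. We know of no earlier scheme for sums of signed products in which the exponent of $L$ is independent of the number of terms.

*Paper contribution.* Our first result approximates all feasible solutions, for all objectives at once.

**Theorem 1** *There is a deterministic algorithm that, given the weights, the capacity, the profit matrices and $\varepsilon$, computes in time*
$$(r/\varepsilon)^{O(d)}\;n^{2k}\;L^{O(1)}$$
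*a list $\mathcal L$ of feasible solutions with the following property. For every feasible $x$ there is $x'\in\mathcal L$ such that $w(x')\le w(x)$ and, for every matrix $G$,*
$$|f(x)-f(x')|\le\varepsilon\,(f_{\max}-f_{\min}).$$
*In particular, the best member of $\mathcal L$ is $\varepsilon$-optimal. The constants in the exponents are absolute.*

Our second result shows that the exponents have the right order, assuming the Exponential Time Hypothesis (ETH).

**Theorem 2** *Assume ETH. There are constants $\gamma>0$ and $k_0$ for which the following hold, even if all weights are zero.*

*(a) For every fixed block structure with $k\ge k_0$, no algorithm finds a $\frac1{3r}$-optimal solution in time $O(L^{\gamma k})$.*

*(b) For every fixed $r\ge k_0$, no approximation scheme finds a solution of value at least $(1-\varepsilon)f_{\max}$ in time $O((L/\varepsilon)^{\gamma r})$, even for diagonal matrices and a positive objective.*

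Under ETH, therefore, a family of block structures admits a scheme with running time $g(r,\varepsilon)L^{O(1)}$, for some function $g$, if and only if $k$ is bounded on the family.

Several ingredients have known sources. Merging affinely invariant summaries along a binary tree is familiar from the coresets of Agarwal, Har-Peled and Varadarajan [1]. Our basis exchange is the volume-doubling step of Awerbuch and Kleinberg [2]. Bounding sensitivity by Markov's inequality follows Nisan and Szegedy [14]. The new ingredient is Proposition 2. It bounds the effect of rounding up to $n$ factors simultaneously by $O(r^2\log^2 n)$ times the rounding precision, where the triangle inequality would give a factor of order $n$.

Sect. 2 formulates several knapsack problems as MPKP. Sect. 3 proves the bound on simultaneous rounding. Sect. 4 presents the algorithm and proves Theorem 1, and Sect. 5 proves the lower bounds. Sect. 6 concludes.

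## 2 Mathematical formulations

All models in this section have $k=0$.

### 2.1 Sums of signed products

Diagonal profit matrices give the objective
$$f(x)=\sum_{i=1}^r c_i\prod_{j\in N}p_{ij}(x_j),\tag{2}$$
with arbitrary rational $c_i$, $p_{ij}(0)$ and $p_{ij}(1)$. Theorem 1 applies in time $(r/\varepsilon)^{O(r)}L^{O(1)}$. For fixed $\varepsilon$, this is polynomial as long as $r=O(\log L/\log\log L)$.

For the PKP with profits $p_j$, take $P_j(0)=I$, $P_j(1)=\operatorname{diag}(p_j,|p_j|)$ and $G=I/2$. Then $f$ is the positive part of the product of the selected profits, the empty product being one. Hence the guarantee is relative.

In committee selection, each voter may have her own coefficients $c_i$ in (2). The solution $x'$ of Theorem 1 is the same for all voters. If all utilities lie in $[0,1]$ on the feasible set, then $\mathcal L$ contains a committee whose smallest utility is within $\varepsilon$ of the best possible, for any number of voters.

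### 2.2 Quadratic objectives of low rank

Let $p_j\in\mathbb Q$ and $u_j,v_j\in\mathbb Q^\rho$ have arbitrary signs, and consider
$$f(x)=\sum_{j}p_jx_j+\sum_{i<j}(u_i^\top v_j)\,x_ix_j .$$
This includes half-products and quadratic knapsack objectives with an interaction matrix of rank $\rho$. The value $f(x)$ is the upper right entry of $P(x)$ for
$$P_j(0)=I,\qquad P_j(1)=\begin{pmatrix}1&u_j^\top&p_j\\0&I_\rho&v_j\\0&0&1\end{pmatrix}.$$
These matrices lie in an algebra of dimension $2\rho+2$. For $\rho\ge1$ the running time is $(\rho/\varepsilon)^{O(\rho)}L^{O(1)}$.

### 2.3 Polynomial recursions without feedback

Consider a DP with state $s\in\mathbb Q^\rho$ and a given initial state. Each decision on an item updates the state by
$$s_i'=\alpha_i s_i+g_i(s_1,\dots,s_{i-1}),\qquad i=1,\dots,\rho .$$
The rational numbers $\alpha_i$ and the polynomials $g_i$ depend on the item and on the decision. The objective is a polynomial in the final state. All polynomials have degree at most $\Delta\ge1$ and rational coefficients of arbitrary signs.

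Give $s_i$ the degree $\Delta^{i-1}$, and list the monomials of weighted degree at most $\Delta^\rho$ in increasing lexicographic order, with $s_\rho$ most significant. An update does not increase weighted degrees. It turns each monomial into a multiple of itself plus earlier monomials. It therefore multiplies the row vector of monomials by an upper triangular matrix, and the objective is linear in that vector. Theorem 1 thus gives a scheme in which the exponent of $L$ depends on neither $\rho$ nor $\Delta$.

## 3 Simultaneous rounding of the factors

In this section $n=2^h$ with $h\ge1$. The letters $E$ and $F$ denote finite non-empty sets of real matrices with the given block structure. We write $A^{(i)}$ for the $i$-th diagonal block of $A$, and we set $E^{(i)}=\{A^{(i)}:A\in E\}$ and $EF=\{AB:A\in E,\ B\in F\}$.

We use the complex absolutely convex hull
$$\operatorname{ac}(E)=\Big\{\sum_{A\in E}\lambda_AA:\ \lambda_A\in\mathbb C,\ \sum_{A\in E}|\lambda_A|\le1\Big\}.$$
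It is convex and satisfies $\operatorname{ac}(E)\operatorname{ac}(F)\subseteq\operatorname{ac}(EF)$. If $r_i=1$, then $\operatorname{ac}(E^{(i)})$ is the disc of radius $\max_{A\in E}|A^{(i)}|$.

It is classical that the diagonal blocks determine the exponential growth rate of products of block triangular matrices [4]. We need a finite version that compares with the products actually attained, however much these cancel.

**Proposition 1** *For $b=1,\dots,m$, let $Z_b\in3\operatorname{ac}(E_b)$ satisfy $Z_b^{(i)}\in\operatorname{ac}(E_b^{(i)})$ for all $i$. Then*
$$Z_1\cdots Z_m\in(4m+1)^t\operatorname{ac}(E_1\cdots E_m).$$

*Proof* Put $K_b=\operatorname{ac}(E_1\cdots E_b)$ and $K_0=\operatorname{ac}(\{I\})$. Let $W_i$ be the space of complex $r\times r$ matrices whose first $i$ block columns vanish. For a block upper triangular $A$ we have $W_iA\subseteq W_i$. Moreover, if $X\in W_{i-1}$, then the $i$-th block column of $XA$ is the $i$-th block column of $X$ multiplied by $A^{(i)}$.

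We show by induction on $i$ that there are matrices $X_0=I,X_1,\dots,X_m$ with
$$X_b\in(4m+1)^iK_b,\qquad Z_1\cdots Z_b-X_b\in W_i\qquad(b=0,\dots,m).\tag{3}$$
For $i=0$, take $X_b=0$ for $b\ge1$.

Suppose that (3) holds for $i-1$, and put $R_a=X_{a-1}Z_a-X_a$ for $a=1,\dots,m$. Then
$$R_a\in W_{i-1},\qquad R_a\in4(4m+1)^{i-1}K_a ,$$
and telescoping gives
$$Z_1\cdots Z_b=X_b+\sum_{a=1}^bR_aZ_{a+1}\cdots Z_b .$$
By assumption, for each $b$ there is $Y_b\in\operatorname{ac}(E_b)$ with $Y_b^{(i)}=Z_b^{(i)}$. Define
$$X_b'=X_b+\sum_{a=1}^bR_aY_{a+1}\cdots Y_b .$$
The matrices $R_aZ_{a+1}\cdots Z_b$ and $R_aY_{a+1}\cdots Y_b$ lie in $W_{i-1}$ and have the same $i$-th block column. Hence $Z_1\cdots Z_b-X_b'\in W_i$. Each term of the last sum lies in $4(4m+1)^{i-1}K_b$, so $X_b'\in(4m+1)^iK_b$. Since $X_0'=I$, this proves (3) for $i$.

The case $i=t$ gives the statement, because $W_t=\{0\}$. □

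We say that $F\subseteq E$ is *flat in $E$* if
$$A^{(i)}+s\big(B^{(i)}-A^{(i)}\big)\in\Big(1+\frac1n\Big)\operatorname{ac}(E^{(i)})\tag{4}$$
for all $A,B\in F$, all $i$, and all complex $s$ with $|s|\le1$. By convexity, (4) then also holds for $B\in\operatorname{conv}F$. Set
$$D=r(h+3)+2 .$$

**Proposition 2** *Let $m\le n$ and $0<\theta\le1/4$. For $b=1,\dots,m$, let $F_b$ be flat in $E_b$, and let $U_b,U_b'\in F_b$ satisfy*
$$U_b'-U_b\in\theta\,(\operatorname{conv}F_b-\operatorname{conv}F_b).$$
*Then every real linear function $\varphi$ on $r\times r$ matrices satisfies*
$$|\varphi(U_1\cdots U_m)-\varphi(U_1'\cdots U_m')|\le40D^2\theta M,\qquad M=\max_{A\in E_1\cdots E_m}|\varphi(A)| .$$

*Proof* Write $U_b'-U_b=\theta(A_b-A_b')$ with $A_b,A_b'\in\operatorname{conv}F_b$. Extend $\varphi$ linearly to complex matrices, and define the real polynomial
$$\psi(s)=\varphi\big(Z_1(s)\cdots Z_m(s)\big),\qquad Z_b(s)=(1-s)U_b+sA_b .$$
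For $s\in[0,1]$ we have $Z_b(s)\in\operatorname{conv}E_b$, and so $|\psi(s)|\le M$.

For complex $s$ with $|s|\le1$ we have $Z_b(s)\in3\operatorname{ac}(E_b)$. By (4), Proposition 1 applies to the matrices $Z_b(s)/(1+1/n)$. Thus
$$|\psi(s)|\le(1+1/n)^m(4m+1)^tM\le4(8n)^rM=2^DM .$$
By Cauchy's estimate, every coefficient of $\psi$ has modulus at most $2^DM$.

Split $\psi=\psi_0+\psi_1$, where $\psi_0$ collects the terms of degree at most $D$. On $[0,1/4]$,
$$|\psi_1|\le2^DM\sum_{l>D}4^{-l}\le M,\qquad
|\psi_1'|\le2^DM\sum_{l>D}l\,4^{1-l}\le4M ,$$
where the last step uses $l\le2^l$. In particular, $|\psi_0|\le2M$ on this interval.

Markov's inequality (see [5]) states that a real polynomial of degree at most $D$, bounded in modulus by $H$ on an interval of length $\lambda$, has derivative at most $2D^2H/\lambda$ in modulus there. It gives $|\psi_0'|\le16D^2M$. Hence $|\psi'|\le20D^2M$ on $[0,1/4]$, and for $s_0=\theta/(1+\theta)$,
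$$|\psi(s_0)-\varphi(U_1\cdots U_m)|\le20D^2\theta M .$$

The same argument applies with $U_b',A_b'$ in place of $U_b,A_b$. The two polynomials agree at $s_0$, because $U_b+\theta A_b=U_b'+\theta A_b'$ for every $b$. Adding the two estimates completes the proof. □

## 4 Dynamic Programming

Our algorithm merges intervals of items along a balanced binary tree. After each merge it sorts the partial solutions by weight and trims the list. A discarded solution is compared only with solutions that are no heavier, so the error is measured against feasible solutions only.

Until the proof of Theorem 1, we assume that $n=2^h$ with $h\ge1$ and that the profit matrices are integral. Let $\beta\ge1+\log_2r$ be such that every product over an interval of items has entries of modulus at most $2^\beta$.

### 4.1 Partition of a sequence of vectors

**Proposition 3** *Let $v_1,v_2,\dots$ be a finite sequence of integer vectors with at most $r^2$ entries, each of modulus at most $2^\beta$. Suppose that their span has dimension at most $\rho$, where $\rho\ge1$, and let $1/\delta$ be a positive integer. The indices can be partitioned into*
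$$O(\rho^2\beta)\,(4\rho/\delta+1)^\rho$$
*classes such that any $i<j$ in the same class satisfy*
$$v_j-v_i\in\delta\,(\operatorname{conv}V_i-\operatorname{conv}V_i),\qquad V_i=\{v_1,\dots,v_i\}.$$
*The class labels are computed in time polynomial in $r$, $\beta$ and $\log(1/\delta)$ per vector.*

*Proof* Scan the sequence while maintaining linearly independent vectors $y_1,\dots,y_q$, each of the form $v_l-v_1$. Initially $q=0$. At index $j$, proceed as follows.

- If $v_j-v_1$ is outside their span, append it.
- Otherwise write $v_j-v_1=\sum_l\lambda_ly_l$. If some $|\lambda_l|>2$, replace one such $y_l$ by $v_j-v_1$.

An *epoch* starts at index 1 and at each index that changes the basis. After the update, the coordinates $\lambda_l$ of $v_j-v_1$ lie in $[-2,2]$. Label $j$ by its epoch and by the integers $\lfloor q\lambda_l/\delta\rfloor$, $l=1,\dots,q$.

The $q$-dimensional volume spanned by the basis is at least 1, since its square is a positive integer. It is at most $(r2^{\beta+1})^\rho$. A replacement more than doubles it, and there are at most $\rho$ appends. Hence there are $O(\rho^2\beta)$ epochs, each with at most $(4\rho/\delta+1)^\rho$ labels.

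If $i<j$ have the same label, then $v_j-v_i=\sum_l\xi_ly_l$ with $\sum_l|\xi_l|\le\delta$. Their epoch started no later than $i$. Thus every $y_l$ belongs to the symmetric convex set $\operatorname{conv}V_i-\operatorname{conv}V_i$, which proves the inclusion. Each step solves one linear system, which gives the time bound. □

### 4.2 Trimming

Procedure TRIM receives a list of *candidates*, that is, assignments to the variables of one interval of items. Each candidate has a weight and a product matrix. Let $1/\theta\ge4$ be an integer. The procedure sorts the candidates by non-decreasing weight and performs three steps.

*Step 1: blocks of order one.* Cut the list into *phases*. At the first candidate of a phase, for each $i$ with $r_i=1$, let $\nu_i$ be the largest value of $|A^{(i)}|$ among this candidate and all earlier ones. The next phase starts at the first candidate whose matrix satisfies
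$$|A^{(i)}|>\Big(1+\frac1{2n}\Big)\nu_i$$
for some such $i$.

Within a phase, if $\nu_i>0$, define the *slack*
$$\sigma_i(A)=\Big(1+\frac1n\Big)\nu_i-|A^{(i)}|\ \in\ \Big[\frac{\nu_i}{2n},\,2\nu_i\Big].$$
Label a candidate by its phase and, for each $i$ with $r_i=1$ and $\nu_i>0$, by the sign of $A^{(i)}$ and by $\lfloor\log_2(\sigma_i(A)/\nu_i)\rfloor$. Zero counts as positive.

*Step 2: larger blocks.* If $k>0$, collect the entries of the larger diagonal blocks of each candidate in a vector of length $k$. Apply Proposition 3 to these vectors with $\delta=1/(2n)$. If $k=0$, all candidates form one class. A *cell* consists of the candidates with a given label in Step 1 and a given class in Step 2.

*Step 3: selection.* In each cell, apply Proposition 3 with $\delta=\theta$ to the full matrices, in their sorted order. Keep the first candidate of each class.

**Proposition 4** *TRIM keeps at most $(2rh/\theta)^{O(d)}n^{k+1}\beta^3$ candidates. For every candidate with weight $\omega$ and matrix $U$, there are a kept candidate with weight at most $\omega$ and matrix $U'$, and sets $F\subseteq E$, such that:*

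1. *every member of $E$ is the matrix of a candidate of weight at most $\omega$;*
2. *$F$ is flat in $E$ and contains $U$ and $U'$;*
3. *$U'-U\in\theta(\operatorname{conv}F-\operatorname{conv}F)$.*

*Proof* At each change of phase, some $\nu_i$ becomes positive or grows by a factor exceeding $1+1/(2n)$. These numbers are non-decreasing integers bounded by $2^\beta$, so there are $O(rn\beta)$ phases. Each phase has at most $(2h+6)^r$ labels.

The vectors of Step 2 span a space of dimension at most $\min\{k,d\}$, so that step yields $O(d^2\beta)(9d)^dn^k$ classes. Step 3 keeps $O(d^2\beta)(5d/\theta)^d$ candidates per cell. Multiplying these bounds and using $r\le d\le r^2$ gives the size bound.

Now fix a candidate. Let $E$ consist of its matrix and the matrices of all earlier candidates. Let $F$ consist of the matrices of those among these candidates that lie in its cell. Choose the kept candidate of its class in Step 3. Everything except flatness follows from the sorting and from Proposition 3.

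To check flatness, let $A,B\in F$ and $|s|\le1$.

- If $r_i=1$ and $\nu_i=0$, then $A^{(i)}=B^{(i)}=0$, and (4) holds.
- If $r_i=1$ and $\nu_i>0$, the equality of the labels gives
$$|B^{(i)}-A^{(i)}|=|\sigma_i(B)-\sigma_i(A)|\le\sigma_i(A).$$
Therefore $|A^{(i)}+s(B^{(i)}-A^{(i)})|\le(1+1/n)\nu_i$. The modulus $\nu_i$ is attained in $E^{(i)}$, so (4) holds.
- If $r_i\ge2$, Step 2 gives
$$B^{(i)}-A^{(i)}\in\frac1{2n}\big(\operatorname{conv}E^{(i)}-\operatorname{conv}E^{(i)}\big)\subseteq\frac1n\operatorname{ac}(E^{(i)}),$$
which again implies (4). □

### 4.3 The algorithm

The intervals of *level* $\ell$ are the $n/2^\ell$ consecutive groups of $2^\ell$ items. The algorithm is shown in Fig. 1.

```
Algorithm DP_MPKP:
  θ := ε / (40 h D²)
  for each item j do
      List({j}) := {x_j = 0, x_j = 1}
  for ℓ := 1 to h do
      for each interval J of level ℓ, with halves J′ and J″, do
          List(J) := TRIM(List(J′) × List(J″))
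  return the members of List(N) of weight at most C
```

**Fig. 1** Algorithm $DP_{\mathrm{MPKP}}$

*Proof of Theorem 1* We first prepare the instance.

- Append to every profit matrix a diagonal block of order one, equal to 1. This increases $r$ and $d$ by one and preserves $k$.
- Add items of weight zero with identity matrices until $n$ is a power of two and $n\ge2$. These items are omitted from the output.
- Multiply both matrices of each item by the product of all their denominators. This multiplies every $P(x)$ by the same positive constant.

The matrices are now integral, and we may take $\beta=L^{O(1)}$. Let $\mathcal L$ be the output of $DP_{\mathrm{MPKP}}$.

Let $x$ be feasible. We construct solutions $x^0=x,x^1,\dots,x^h$ such that the restriction of $x^\ell$ to each interval of level $\ell$ belongs to the list of that interval. Given $x^{\ell-1}$, its restrictions to the intervals of level $\ell$ are candidates. Replace each of them by the kept candidate of Proposition 4, and call the result $x^\ell$. The weight never increases, so $x'=x^h$ belongs to $\mathcal L$. This construction does not involve $G$.

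Now fix $G$. Thanks to the appended block, there is a real linear function $\varphi$ such that
$$\varphi(P(y))=f(y)-\tfrac12(f_{\max}+f_{\min})\qquad\text{for all }y .$$
Let $E_1,\dots,E_m$ be the sets supplied by Proposition 4 for the intervals of level $\ell$, from left to right. Every member of $E_1\cdots E_m$ equals $P(y)$ for some $y$ with $w(y)\le w(x^{\ell-1})\le C$. Hence $|\varphi|\le f_{\max}-f_{\min}$ on this set, and Proposition 2 yields
$$|f(x^\ell)-f(x^{\ell-1})|\le40D^2\theta\,(f_{\max}-f_{\min})=\frac\varepsilon h\,(f_{\max}-f_{\min}).$$
Summing over the $h$ levels proves the error bound.

Since $1/\theta=O(r^2h^3/\varepsilon)$, each list has size at most
$$\Lambda=(rh/\varepsilon)^{O(d)}n^{k}L^{O(1)} .$$
For every $a>0$ we have $h^a\le a^ae^h\le a^an^2$. Applying this with $a=O(d)$ gives $\Lambda\le(r/\varepsilon)^{O(d)}n^kL^{O(1)}$.

There are $n-1$ merges, each with at most $\Lambda^2$ candidates. Forming, sorting and labelling them takes time polynomial in $L$ and $\log(1/\varepsilon)$ per candidate. This proves the running time. □

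*Exact solution.* Suppose that $f$ is integer-valued and that an integer $R\ge\max\{2,f_{\max}-f_{\min}\}$ is known. Taking $\varepsilon=1/(R+1)$ forces $f(x')=f(x)$. The list then contains a lightest solution for every value attained on the feasible set. This is a DP by profits with running time $(rR)^{O(d)}n^{2k}L^{O(1)}$, even when the individual products are exponentially larger than $R$.

## 5 Computational complexity

### 5.1 The error measure

**Proposition 5** *For diagonal profit matrices, it is NP-hard to decide whether $f_{\max}>0$ when $r=2$. It is also NP-hard to decide whether $f_{\min}=0$ when $r=3$ and $f\ge0$.*

*Proof* It is NP-hard to decide whether a PKP instance with positive integer profits has a feasible solution of value at least a given integer $K\ge2$ [15]. This happens if and only if $\prod_jp_j^{x_j}-(K-\frac12)$ is positive at a feasible point.

Product Partition asks whether given positive integers $a_1,\dots,a_n$ can be split into two parts with equal products. It is NP-hard [13]. Such a split exists if and only if the minimum of
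$$\Big(\prod_ja_j^{x_j}-\prod_ja_j^{1-x_j}\Big)^2$$
is zero. Expanding the square gives the form (2) with $r=3$. □

Unless P = NP, there is thus no polynomial-time relative approximation for maximizing objectives that change sign, or for minimizing non-negative ones. Theorem 1 covers both cases with error relative to the range.

### 5.2 The exponents

Both parts of Theorem 2 start from a system of $m$ equations $z_a+z_b+z_c=1$ in at most $3m$ binary variables. By the sparsification lemma [10] and the linear-size reduction from 3-SAT [16], ETH gives a constant $\gamma_0>0$ such that solvability cannot be decided in time $O(2^{\gamma_0m})$. Put $\gamma=\gamma_0/50$.

For a fixed integer $q\ge1$, divide the equations into $q$ groups of size at most $\lceil m/q\rceil$. Add the equations of each group with multipliers $1,4,4^2,\dots$. This gives integer residuals
$$s_l(z)=\sum_ja_{lj}z_j-b_l,\qquad l=1,\dots,q .$$
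Each original residual lies in $\{-1,0,1,2\}$. Hence $z$ solves the system if and only if all $s_l(z)$ vanish. With $B=4^{\lceil m/q\rceil}$, we have $0\le a_{lj},b_l\le B$ and $|s_l(z)|\le B$.

*Proof of Theorem 2(a)* Let $J$ consist of the first $\lfloor r_i/2\rfloor$ indices of each block, and let $u=|J|\le r/2$. Enumerate the pairs $(\alpha_l,\alpha_l')$, $l=1,\dots,q$, of indices in a common block with $\alpha_l\in J$ and $\alpha_l'\notin J$. Their number is
$$q=\sum_i\lfloor r_i/2\rfloor\lceil r_i/2\rceil\ge k/5 .$$
Use this $q$ to group the equations.

Let $S_l$ have entry $1$ at $(\alpha_l,\alpha_l')$, entry $-1$ at $(\alpha_l',\alpha_l)$, and zeros elsewhere. Define
$$K_0=-\sum_lb_lS_l,\qquad K_j=\sum_la_{lj}S_l\quad(j\ge1),$$
$$V=2qB(3m+1),\qquad\tau=\frac1{16rV^2}.$$
With $\|\cdot\|$ denoting the Frobenius norm, we have $\sum_{j\ge0}\|K_j\|\le V$. Each $K_j$ is skew-symmetric and block diagonal. Therefore
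$$Q_j=(I+\tau K_j)(I-\tau K_j)^{-1}=I+2\sum_{a\ge1}(\tau K_j)^a$$
is rational, orthogonal and block diagonal.

Put $W(z)=Q_0Q_1^{z_1}Q_2^{z_2}\cdots$ and expand it in powers of $\tau$. The part of degree $a\ge1$ has norm at most $(2\tau V)^a$. Hence
$$\Big\|W(z)-I-2\tau\sum_ls_l(z)S_l\Big\|\le8\tau^2V^2=\frac\tau{2r}.\tag{5}$$
Split the rows of $W(z)$ indexed by $J$ into the submatrix $M(z)$ with columns in $J$ and the remaining submatrix $X(z)$. Orthogonality gives $MM^\top=I-XX^\top$. By (5),
$$\|X(z)\|\le\frac\tau{2r}\ \text{ if $z$ solves the system},\qquad\|X(z)\|\ge\tau\ \text{ otherwise}.\tag{6}$$

Let $T=r/\tau^2$, and create items for $2T$ independent copies $z^1,\dots,z^{2T}$ of the variables. The items of an odd copy produce $W$. Those of an even copy are reversed and transposed, and produce $W^\top$. Before and after each copy, insert the diagonal projection onto the coordinates in $J$. Each fixed factor is represented by an item whose two matrices coincide. With zero weights and $G=I$, the objective is
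$$f=\operatorname{tr}\Big(M(z^1)M(z^2)^\top\cdots M(z^{2T-1})M(z^{2T})^\top\Big).$$
All factors have operator norm at most one. Thus $|f|\le u$, and the range of $f$ is at most $r$.

If the system has a solution $z$, use it in every copy. By Bernoulli's inequality and (6),
$$f_{\max}\ge u-T\|X(z)\|^2\ge u-\tfrac14 .$$

If it has no solution, every factor satisfies
$$|\det M|^2=\det(I-XX^\top)\le e^{-\|X\|^2}\le e^{-\tau^2}.$$
The whole product then has determinant of modulus at most $e^{-T\tau^2}=e^{-r}$. Its smallest singular value is at most $e^{-1}$, and the others are at most one. Therefore $f_{\max}\le u-1+e^{-1}$.

In the first case, a $\frac1{3r}$-optimal solution has value at least $u-\frac7{12}$, which exceeds $u-1+e^{-1}$. Its value thus decides the system.

For the fixed block structure, $L\le\operatorname{poly}(m)B^4$. Building the instance and evaluating a solution take time $O(L^c)$ for an absolute constant $c$. If $k\ge c/\gamma$, an algorithm as in the statement would decide the system in time
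$$O(L^{\gamma k})\le\operatorname{poly}(m)\,2^{8\gamma km/q}\le\operatorname{poly}(m)\,2^{40\gamma m}.$$
This contradicts ETH. □

*Proof of Theorem 2(b)* Let $r\ge6$ and $q=\lfloor(r-1)/2\rfloor\ge r/3$. Set all weights to zero and define
$$\pi_l(z)=(1+1/B)^{s_l(z)},\qquad f(z)=\sum_{l=1}^q\big(4-\pi_l(z)-\pi_l(z)^{-1}\big).$$
This has the form (2) with $2q+1\le r$ terms. It is positive, since $\pi_l(z)\in[e^{-1},e]$.

If $z$ solves the system, then $f(z)=2q$. Otherwise
$$f(z)\le2q-\frac1{B(B+1)}\le2q-\frac1{2B^2}.$$
A $(1-\varepsilon)$-approximation with $\varepsilon=1/(8qB^2)$ therefore decides the system.

Every number in the instance has $O(B\log B)$ bits, so $L/\varepsilon\le\operatorname{poly}(m)B^3$. For $r$ above an absolute constant, construction and evaluation are absorbed as in part (a). The total time would be
$$O\big((L/\varepsilon)^{\gamma r}\big)\le\operatorname{poly}(m)\,2^{18\gamma m},$$
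again contradicting ETH. □

## 6 Conclusions

We have extended the PKP to matrix profits. Under ETH, and for error relative to the range, we have determined up to a constant factor the best exponent of the input size for an approximation scheme, for every block structure. Signs, cancellation and the number of products do not affect this exponent. Only feedback among different state variables does. In particular, a sum of $r$ signed products that is non-negative on the feasible set can be maximized within a factor $1-\varepsilon$ in time $(r/\varepsilon)^{O(r)}L^{O(1)}$.

These are worst-case results. We have neither optimized the constants nor implemented the algorithm. Two questions about objective (2) remain open. Can the running time be reduced to $(1/\varepsilon)^{O(r)}L^{O(1)}$? When $r$ is unbounded and $f$ is non-negative, can an approximation ratio polynomial in $r$ be achieved in polynomial time?

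## References

1. Agarwal, P.K., Har-Peled, S., Varadarajan, K.R.: Approximating extent measures of points. *J. ACM* **51**(4), 606–635 (2004)
2. Awerbuch, B., Kleinberg, R.: Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* **74**(1), 97–114 (2008)
3. Badics, T., Boros, E.: Minimization of half-products. *Math. Oper. Res.* **23**(3), 649–660 (1998)
4. Berger, M.A., Wang, Y.: Bounded semigroups of matrices. *Linear Algebra Appl.* **166**, 21–27 (1992)
5. Borwein, P., Erdélyi, T.: *Polynomials and Polynomial Inequalities*. Springer, New York (1995)
6. D'Ambrosio, C., Furini, F., Monaci, M., Traversi, E.: On the Product Knapsack Problem. *Optim. Lett.* **12**(4), 691–712 (2018)
7. De Loera, J.A., Hemmecke, R., Köppe, M., Weismantel, R.: Integer polynomial optimization in fixed dimension. *Math. Oper. Res.* **31**(1), 147–153 (2006)
8. Elbassioni, K., Nguyen, T.T.: Approximation schemes for binary quadratic programming problems with low cp-rank decompositions. arXiv:1411.5050 (2014)
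9. Halman, N., Kovalyov, M.Y., Quilliot, A., Shabtay, D., Zofi, M.: Bi-criteria path problem with minimum length and maximum survival probability. *OR Spectrum* **41**, 469–489 (2019)
10. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* **63**(4), 512–530 (2001)
11. Li, J., Deshpande, A.: Maximizing expected utility for stochastic combinatorial optimization problems. *Math. Oper. Res.* **44**(1), 354–375 (2019)
12. Mittal, S., Schulz, A.S.: A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.* **61**(2), 386–397 (2013)
13. Ng, C.T., Barketau, M.S., Cheng, T.C.E., Kovalyov, M.Y.: "Product Partition" and related problems of scheduling and systems reliability: computational complexity and approximation. *Eur. J. Oper. Res.* **207**(2), 601–604 (2010)
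14. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. *Comput. Complex.* **4**, 301–313 (1994)
15. Pferschy, U., Schauer, J., Thielen, C.: The product knapsack problem: approximation and complexity. arXiv:1901.00695 (2019)
16. Schaefer, T.J.: The complexity of satisfiability problems. In: *Proceedings of the 10th ACM Symposium on Theory of Computing*, pp. 216–226 (1978)
17. Vavasis, S.A.: Approximation algorithms for indefinite quadratic programming. *Math. Program.* **57**, 279–311 (1992)
18. Woeginger, G.J.: When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Comput.* **12**(1), 57–74 (2000)
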